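# A TWO-FUNCTION MINIMAX THEOREM OBTAINED BY SLICING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be compact, let $f\le g$ on $X\times Y$, and let $f$ be upper semicontinuous in $x$. We prove the two-function minimax inequality under a slicing condition on $X$ and a mixed convexity condition on $Y$ that asks for descent only on sublevel sets of $g$. These hypotheses are strictly weaker than those of Cheng and Lin, and they force neither function to satisfy the minimax equality. On a compact convex subset of a Hausdorff locally convex space, the slicing condition holds if $f$ is quasiconcave and $g$ is merely upper semicontinuous in $x$. On a weak\* compact convex set, norm upper semicontinuity of $g$ suffices in this result exactly when the set has the Radon–Nikodým property.

Let $X$ be a nonempty compact topological space, $Y$ a nonempty set, and $f,g:X\times Y\to\mathbb R$. We always assume that each $f(\cdot,y)$ is upper semicontinuous (usc), and we write $X_f^r(y)=\{x\in X:f(x,y)\ge r\}$. Our subject is the inequality

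$$\inf_{y\in Y}\sup_{x\in X}f(x,y)\le\sup_{x\in X}\inf_{y\in Y}g(x,y).\tag{$*$}$$

Let $a\vee_{\epsilon,\delta}b$ denote $\max\{a,b\}-\delta$ if $|a-b|\ge\epsilon$, and $\max\{a,b\}$ otherwise. Put $a\wedge_{\epsilon,\delta}b=-\big((-a)\vee_{\epsilon,\delta}(-b)\big)$. In this notation Simons's upward-downward theorem reads as follows.

**Theorem A** [12]. *Assume that to each $\epsilon>0$ there corresponds $\delta>0$ such that*

(A1) *every pair $x_1,x_2\in X$ admits $x_0\in X$ with $f(x_0,\cdot)\ge f(x_1,\cdot)\wedge_{\epsilon,\delta}f(x_2,\cdot)$;*

(A2) *every pair $y_1,y_2\in Y$ admits $y_0\in Y$ with $f(\cdot,y_0)\le f(\cdot,y_1)\vee_{\epsilon,\delta}f(\cdot,y_2)$.*

*Then $(*)$ holds with $g=f$.*

Lin and Quan [10] used conditions that mix the values of two functions. Answering a question of Forgó and Joó [6], Cheng and Lin combined that result with Theorem A. Write $c\succ(a,b)$ if $c\ge\min\{a,b\}$, with strict inequality when $a\ne b$.

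**Theorem B** [4]. *Assume that $f\le g$, that each $g(\cdot,y)$ is usc, and that*

(B1) *given $x_1,x_2\in X$ and a finite $A\subset Y$, some $x_0\in X$ satisfies $f(x_0,y)\succ(f(x_1,y),g(x_2,y))$ for all $y\in A$;*

(B2) *to each $\epsilon>0$ there corresponds $\delta>0$ such that every pair $y_1,y_2\in Y$ admits $y_0\in Y$ with $g(\cdot,y_0)\le f(\cdot,y_1)\vee_{\epsilon,\delta}g(\cdot,y_2)$.*

*Then $(*)$ holds.*

Other two-function theorems use connected level sets [7], further upward-downward or staircase conditions [3, 16], or weak forms of linear convexity [1, 15].

The hypotheses of Theorem B force $f$ and $g$ to satisfy the minimax equality with a common value (see Remark 1). We weaken both of them so that this no longer happens, and so that on convex sets $g$ needs no concavity.

Call a family $\mathcal F$ of real functions on $X$ *downward* if, given $x_1,x_2\in X$ and finitely many $h\in\mathcal F$, some $x_0\in X$ satisfies $h(x_0)\succ(h(x_1),h(x_2))$ for all of them (compare [9]). Call a family $\mathcal C$ of closed subsets of $X$ *cohesive* if it contains $X$, is stable under finite intersections, and has no member that is the union of two disjoint nonempty members.

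**Theorem 1.** *Assume that $f\le g$ and that the following conditions hold.*

(i) *There is a cohesive family $\mathcal C$, containing all the sets $X_f^t(y)$, with this slicing property: if $r>\sup_x\inf_yg(x,y)$ and $K$ is a nonempty intersection of members of $\mathcal C$, then there are $L,M\in\mathcal C$ and $z\in Y$ with*

$$K\subset L,\qquad K\not\subset M,\qquad g(\cdot,z)<r\ \text{ on }L\setminus M.$$

(ii) *To any $z\in Y$, $r\in\mathbb R$ and $\epsilon>0$ there corresponds $\delta>0$ with the following property. Given $y_1,y_2\in Y$ and $\eta>0$, there is $y_0\in Y$ such that every $x\in X_f^{r+\epsilon}(y_0)$ satisfies*

$$f(x,y_0)\le\max\{f(x,y_1)+\epsilon,\ f(x,y_2)-\delta\},\tag{1}$$

*and every $x\in X_f^{r+\epsilon}(y_0)$ with $g(x,z)<r$ satisfies*

$$f(x,y_0)\le\max\{f(x,y_1)-\delta,\ f(x,y_2)+\epsilon\},\tag{2}$$

$$f(x,y_0)\le\max\{f(x,y_1),\ f(x,y_2)\}+\eta.\tag{3}$$

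*Then $(*)$ holds. The assumption $f\le g$ may be omitted if* (ii) *is replaced by the stronger condition*

(ii′) *To any $z\in Y$, $r\in\mathbb R$ and $\epsilon>0$ there corresponds $\delta>0$ such that every $y_1\in Y$ admits $y_0\in Y$ satisfying, for all $x\in X_f^{r+\epsilon}(y_0)$,*

$$f(x,y_0)\le f(x,y_1)+\epsilon,\qquad\text{and}\qquad f(x,y_0)\le f(x,y_1)-\delta\ \text{ if }g(x,z)<r.$$

*Moreover, if each $g(\cdot,y)$ is usc, then* (i) *holds in each of these cases:*

(a) *the functions $f(\cdot,y)$ and $g(\cdot,y)$, $y\in Y$, together form a downward family;*

(b) *the functions $f(\cdot,y)$, together with some convex cone $\mathcal H$ of continuous functions separating the points of $X$, form a downward family;*

(c) *$X$ is a compact convex subset of a Hausdorff locally convex space, and each $f(\cdot,y)$ is quasiconcave.*

Condition (A2) gives (1)–(3) on all of $X$. Inequality (1) alone is satisfied by $y_0=y_1$, and (ii) imposes the other two only on one sublevel set of $g$ at a time.

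**Corollary.** *Let each $g(\cdot,y)$ be usc, and let* (a), (b) *or* (c) *hold. Assume that for all $y_1,y_2\in Y$ and all $t\in(0,1)$ there is $y_0\in Y$ with*

$$f(\cdot,y_0)\le(1-t)f(\cdot,y_1)+t\,g(\cdot,y_2).\tag{4}$$

*Then $(*)$ holds. No order relation between $f$ and $g$ is needed.*

In a dual Banach space we can say exactly when norm semicontinuity of $g$ is enough. A *weak\* slice* of a set is a nonempty intersection of that set with a weak\* open half-space.

**Theorem 2.** *Let $E$ be a real Banach space, and let $X\subset E^*$ be nonempty, convex and weak\* compact. The following are equivalent.*

(I) *Every nonempty weak\* closed convex subset of $X$ has weak\* slices of arbitrarily small diameter.*

(II) *Inequality $(*)$ holds for every $Y$ and every pair $f\le g$ satisfying* (ii) *such that each $f(\cdot,y)$ is weak\* usc and quasiconcave and each $g(\cdot,y)$ is norm usc.*

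By [2, Theorem 4.2.13], (I) is equivalent to the Radon–Nikodým property of $X$. It also implies that every nonempty weak\* closed convex $K\subset X$ has a weak\* strongly exposed point. Such a point lies in weak\* slices of $K$ of arbitrarily small diameter.

We prepare the proofs with three propositions and a lemma. Proposition 1 adapts an extremal argument from [4]; for this kind of abstract connectedness see [14]. The Lemma localizes a technique of Simons [13], also used in [4]. The usual induction on finite subsets of $Y$ is replaced by the removal of a slice from a minimal set, a device familiar from Namioka and Asplund's proof of the Ryll-Nardzewski theorem [11].

**Proposition 1.** *If $\mathcal F$ is a downward family of usc functions, then $X$ and the finite intersections of the sets $\{h\ge t\}$, $h\in\mathcal F$, $t\in\mathbb R$, form a cohesive family.*

*Proof.* Suppose that $T=P\cup Q$, where $T,P,Q$ are members and $P,Q$ are disjoint and nonempty. Write $P=\{p\ge0\}$ and $Q=\{q\ge0\}$, where $p$ and $q$ are finite minima of functions $h-t$. Let $x_1$ maximize $q$ on $P$, and let $x_2$ maximize $p$ on $Q$. Apply downwardness to $x_1,x_2$ and the functions defining $T,P,Q$. The resulting point $x_0$ lies in $T$.

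We have $q(x_1)<0\le q(x_2)$. Each function $h-t$ occurring in $q$ is therefore at least $q(x_1)$ at $x_1$ and greater than $q(x_1)$ at $x_2$. Hence it is greater than $q(x_1)$ at $x_0$. Thus $q(x_0)>q(x_1)$, and $x_0\notin P$. Symmetrically $x_0\notin Q$, a contradiction. ■

**Proposition 2.** *If each $g(\cdot,y)$ is usc, then each of* (a), (b), (c) *implies* (i).

*Proof.* In cases (a) and (b), let $\mathcal C$ be the family given by Proposition 1. In case (c), let $\mathcal C$ consist of the closed convex subsets of $X$, and let $\mathcal H$ consist of the continuous linear functionals. This $\mathcal C$ is cohesive because convex sets are connected.

Take $r$ and $K$ as in (i). The open sets $U_z=\{g(\cdot,z)<r\}$ cover $X$. In case (a), choose $U_z$ meeting $K$, and put $L=X$ and $M=X\setminus U_z$.

In the other two cases $\mathcal H$ generates the topology of $X$, since it separates points and $X$ is compact. Cover $X$ by finitely many basic open sets, each contained in some $U_z$. Let $h_1,\dots,h_n\in\mathcal H$ be the functions defining these sets. Then every fibre of $H=(h_1,\dots,h_n)$ lies in some $U_z$.

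The function $\sigma(\lambda)=\min_{x\in K}\langle\lambda,H(x)\rangle$ is finite and concave on $\mathbb R^n$, so it is differentiable at some $\lambda$ with positive coordinates. Put $h=\langle\lambda,H\rangle\in\mathcal H$. If $x$ minimizes $h$ on $K$, then the nonnegative function $\langle\cdot,H(x)\rangle-\sigma$ vanishes at $\lambda$, so $H(x)=\nabla\sigma(\lambda)$. All minimizers thus lie in a single $U_z$.

By compactness, $K\cap\{h\le t\}\subset U_z$ for some $t>\min_Kh$. The closed set $\{h\le t\}\setminus U_z$ misses $K$, so by compactness it misses some $L\in\mathcal C$ containing $K$. This $L$ and $M=\{h\ge t\}$ are as required. ■

**Proposition 3.** *The hypotheses of Theorem B imply* (a) *and* (ii). *They also imply that every $x\in X$ admits $x^*\in X$ with $f(x^*,\cdot)\ge g(x,\cdot)$.*

*Proof.* Fix $x\in X$ and a finite $A\subset Y$. Let $x_A$ maximize the usc function $\sum_{y\in A}\min\{f(\cdot,y),g(x,y)\}$. If $f(x_A,y)<g(x,y)$ for some $y\in A$, then (B1), applied to $x_A$ and $x$, gives a point with a larger sum. Hence the closed sets $\{f(\cdot,y)\ge g(x,y)\}$, $y\in Y$, have the finite intersection property. Any common point serves as $x^*$.

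The relation $c\succ(a,b)$ persists when $c$ increases and $a,b$ decrease. Since $f\le g$, applying (B1) to $x_1^*$ and $x_2$ therefore gives (a).

For (ii), note that $a\vee_{\epsilon,\delta}b$ is at most each of

$$\max\{a+\epsilon,b-\delta\},\qquad\max\{a-\delta,b+\epsilon\},\qquad\max\{a,b\}.\tag{5}$$

Given $r$ and $\epsilon$, choose $\delta$ so that (B2) holds with the parameters $(\epsilon/2,2\delta)$. Let $y_1,y_2,\eta$ be given. We may assume that $\eta<\min\{\epsilon/2,\delta\}$. Choose $\gamma>0$ so that (B2) holds with $(\eta,\gamma)$. Put $w_0=y_2$, and obtain $w_{k+1}$ by applying this instance of (B2) to the pair $y_2,w_k$. By (5) and induction,

$$g(\cdot,w_k)\le\max\{f(\cdot,y_2)+\eta,\ g(\cdot,y_2)-k\gamma\}.$$

As $g(\cdot,y_2)$ is bounded above, some $w=w_k$ satisfies $g(\cdot,w)\le\max\{f(\cdot,y_2),r\}+\eta$. Now choose $y_0$ with

$$f(\cdot,y_0)\le g(\cdot,y_0)\le f(\cdot,y_1)\vee_{\epsilon/2,\,2\delta}\,g(\cdot,w).$$

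Insert the bound for $g(\cdot,w)$ into the three estimates supplied by (5). The terms containing $r$ are smaller than $r+\epsilon$, so they may be discarded on $X_f^{r+\epsilon}(y_0)$. What remains implies (1)–(3). ■

For $v\in\mathbb R$, call a closed set *$v$-large* if it meets $X_f^v(y)$ for every $y\in Y$.

**Lemma.** *Assume either* (ii) *and $f\le g$, or* (ii′). *Let $\mathcal C$ be a cohesive family containing all the sets $X_f^t(y)$. Let $r<v$, $L,M\in\mathcal C$ and $z\in Y$, with $g(\cdot,z)<r$ on $L\setminus M$. If $L$ is $v$-large, then so is $L\cap M$.*

*Proof.* Put $Q=L\cap M$, and suppose that $f(\cdot,w)<v$ on $Q$ for some $w\in Y$. By compactness there is $c\in(r,v)$ with $f(\cdot,w)<c$ on $Q$. Then $P=L\cap X_f^c(w)$ belongs to $\mathcal C$ and misses $Q$. Choose $\epsilon>0$ with $r+\epsilon<c$ and $c+2\epsilon<v$. Let $\delta$ correspond to $z,r,\epsilon$, and define

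$$Y_1=\Big\{y:\sup_{L\setminus P}f(\cdot,y)<c+\epsilon\Big\},\qquad Y_2=\Big\{y:\sup_{L\setminus Q}f(\cdot,y)<c+\epsilon\Big\},$$

where $\sup\emptyset=-\infty$.

Both sets are nonempty. Indeed $w\in Y_1$, and $z\in Y_2$ if $f\le g$. Under (ii′), $k$ successive applications starting from $w$ give $w_k$ with

$$f(\cdot,w_k)\le\max\{r+\epsilon,\ f(\cdot,w)-k\delta\}\quad\text{on }L\setminus Q,$$

so $w_k\in Y_2$ for large $k$.

Put $\phi(y)=\max_Lf(\cdot,y)$. Since $\phi\ge v$, we can choose $y_j\in Y_j$ with

$$\phi(y_j)-\delta<\inf_{Y_j}\phi\qquad(j=1,2).\tag{6}$$

Next choose $t\in(c,c+\epsilon)$ and $\eta>0$ such that $f(\cdot,y_1)<t-\eta$ on $L\setminus P$ and $f(\cdot,y_2)<t-\eta$ on $L\setminus Q$. Take $y_0$ from (ii), and put $T=L\cap X_f^t(y_0)$, a subset of $X_f^{r+\epsilon}(y_0)$.

At a point $x\in T\setminus(P\cup Q)$, inequality (3) would apply and give $f(x,y_0)<t$. Thus $T\subset P\cup Q$, and cohesiveness yields $T\subset P$ or $T\subset Q$. Let $\bar x\in L$ satisfy $f(\bar x,y_0)=\phi(y_0)\ge v$. Then $\bar x\in T$.

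If $T\subset P$, then $y_0\in Y_1$ and $\bar x\notin Q$. Hence $g(\bar x,z)<r$ and $f(\bar x,y_2)+\epsilon<v$. By (2), $\phi(y_0)\le\phi(y_1)-\delta$, contrary to (6).

If $T\subset Q$, then $y_0\in Y_2$ and $\bar x\notin P$. Hence $f(\bar x,y_1)+\epsilon<v$. By (1), $\phi(y_0)\le\phi(y_2)-\delta$, again contrary to (6). ■

*Proof of Theorem 1.* The last assertion is Proposition 2. Suppose that $(*)$ fails, and take

$$\sup_x\inf_yg(x,y)<r<v<\inf_y\sup_xf(x,y).$$

Then $X$ is $v$-large. By compactness, the intersection of a chain of $v$-large sets is $v$-large. Zorn's lemma gives a set $K$ that is minimal among the $v$-large intersections of members of $\mathcal C$. Choose $L,M,z$ for $K$ as in (i).

By minimality, $K\cap M\cap X_f^v(w)=\emptyset$ for some $w\in Y$. By compactness, some $L'\in\mathcal C$ with $K\subset L'\subset L$ also misses $M\cap X_f^v(w)$. Now $L'$ is $v$-large, $L'\cap M$ is not, and $g(\cdot,z)<r$ on $L'\setminus M$. The Lemma excludes this. ■

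*Proof of Corollary.* We check (ii′). Given $z,r,\epsilon$, choose $B>0$ with $g(\cdot,z)\le r+B$. Put $\lambda=\epsilon/B$, and apply (4) with $y_2=z$ and $t=\lambda/(1+\lambda)$. Rearranging gives

$$f(x,y_0)-f(x,y_1)\le\lambda\big(g(x,z)-f(x,y_0)\big).$$

On $X_f^{r+\epsilon}(y_0)$ the right side is at most $\epsilon$, and it is at most $-\lambda\epsilon$ where $g(x,z)<r$. So $\delta=\lambda\epsilon$ works. ■

*Proof of Theorem 2.* Assume (I), and let $\mathcal C$ consist of the weak\* closed convex subsets of $X$. Given $r$ and $K$ as in (i), take a weak\* strongly exposed point $e$ of $K$ and $z\in Y$ with $g(e,z)<r$. By norm upper semicontinuity, $g(\cdot,z)<r$ on some slice $\{x\in K:\langle x,u\rangle>t\}$ containing $e$. Thus (i) holds with $L=K$ and $M=\{x\in X:\langle x,u\rangle\le t\}$. Theorem 1 gives (II).

For the converse we use a perturbation of the kind associated with rough norms [8]. If (I) fails, there are $\rho>0$ and a nonempty weak\* closed convex $K\subset X$ whose weak\* slices all have diameter greater than $6\rho$. Let $\mathcal A$ be the set of functions $\varphi=\langle\cdot,u\rangle+c$, with $u\in E$ and $c\in\mathbb R$, such that $\max_K\varphi=1$. Put $Y=\mathcal A\times X$. For $y=(\varphi,p)$ define

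$$f(x,y)=\mathbf 1_K(x)\,\varphi(x)^+,\qquad g(x,y)=\max\{f(x,y),\ \|x-p\|/\rho\}.$$

Then $f\le g$, and the semicontinuity and quasiconcavity required in (II) hold. Clearly $\inf_y\sup_xf=1$. Since $K$ is not a singleton, each point of $K$ is a zero of some $\varphi\in\mathcal A$. Taking $p=x$ then shows that $\sup_x\inf_yg=0$. It remains to verify (ii′).

Let $z=(\psi,p)$, $r$ and $\epsilon$ be given. Put $\lambda=\epsilon/\operatorname{diam}X$ and $\delta=\lambda\rho$, and let $y_1=(\varphi,q)$. The set $K\cap\{\varphi>1-\delta\}$ contains a point $x'$ with $\|x'-p\|>3\rho$. Choose a unit vector $u\in E$ with $\langle x'-p,u\rangle>3\rho$, and put

$$\tilde\varphi(x)=\varphi(x)+\lambda\big(\langle x-p,u\rangle-2\rho\big).$$

Then $\tilde\varphi(x')>1$, so subtracting a positive constant from $\tilde\varphi$ gives some $\varphi_0\in\mathcal A$. Put $y_0=(\varphi_0,p)$.

Since $\varphi_0\le\varphi+\epsilon$ on $X$, we have $f(\cdot,y_0)\le f(\cdot,y_1)+\epsilon$. If $f(x,y_0)\ge r+\epsilon$ and $g(x,z)<r$, then $0<r<1$, whence $x\in K$ and $\|x-p\|<\rho$. Therefore

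$$f(x,y_0)=\varphi_0(x)\le\varphi(x)-\delta\le f(x,y_1)-\delta.$$

Thus (ii′) holds and (II) fails. ■

**Remarks.** 1) By Propositions 2 and 3, the hypotheses of Theorem B imply those of Theorem 1 for the same pair $f,g$. Hence Theorem 1 also contains Theorem A and the theorem of Lin and Quan. Under the hypotheses of Theorem B, the points $x^*$ of Proposition 3 show that $f$ and $g$ have the same upper value and the same lower value. By $(*)$ all four values coincide. The resulting minimax equality for $g$ was already noted in [4].

The extension is strict. Let $X=[-1,1]^2$ and $Y=[-1,1]\times\{-1,1\}$. For $x=(\xi,\zeta)$ and $y=(a,b)$ put

$$f(x,y)=a\xi+b\zeta,\qquad g(x,y)=a\xi+1+(b\zeta)^+.$$

Then $f\le g$, case (c) applies, and (4) holds with $y_0=((1-t)a_1+ta_2,\,b_1)$. Here

$$\sup\inf f=0,\qquad\inf\sup f=\sup\inf g=1,\qquad\inf\sup g=2.$$

So $(*)$ is an equality although neither function satisfies the minimax equality. Also, $g(\cdot,(1,1))$ is not quasiconcave. If $g$ is replaced by $a\xi+2+b\zeta$, then (4) and (a) hold and the four values are $0,1,2,3$. Thus case (a) alone goes beyond Theorem B.

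2) A single value of $t$ does not suffice in the Corollary. Take $X=[-1,1]$, $Y=\{-1,1\}$, $f(x,y)=xy$ and $g(x,y)=\max\{xy,3xy\}$. Both (a) and (c) hold, and so does (4) with $t=1/2$ and $y_0=y_2$. Yet $\inf\sup f=1$ and $\sup\inf g=0$. This example also shows that (1) cannot be deleted from (ii), because $y_0=z$ makes (2) and (3) vacuous.

3) The cone $\mathcal H$ cannot be omitted from (b). We construct $f\le g$, continuous in $x$ on a compact metrizable space, such that the functions $f(\cdot,y)$ form a downward family and (ii′) holds, while $(*)$ fails.

For $s:\mathbb Z\to[0,1]$ and $p\in\mathbb Z$ put

$$\Phi_p(s)=s_{p-1}+s_p+s_{p+1}-\tfrac12(s_{p+1}-s_p)^+(1-s_{p+2})-\tfrac12(s_{p-1}-s_p)^+(1-s_{p-2}).$$

This is nondecreasing in $s_{p-2},\dots,s_{p+2}$, with Lipschitz constants $\frac12,1,2,1,\frac12$. In each of the middle three variables it increases at rate at least $\frac12$. Let $\mathcal S$ consist of the finitely supported unimodal $s$ with $\Phi_p(s)\ge\frac12$ for some $p$. Every $s\in\mathcal S$ has $\max s\ge\frac16$.

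*Claim.* Let $s\in\mathcal S$, $i\in\{0,1,2\}$, $0<\eta\le\frac12$ and $\theta=\eta^2/40$. There is $\tilde s\in\mathcal S$ such that $\tilde s\le s+\eta$, and $\tilde s_k\le(1-\theta)s_k$ whenever $k\not\equiv i\pmod 3$.

If $\max s>\frac12$, then $\min\{s,\frac12\}\in\mathcal S$, as one sees by taking $p$ at a maximum point. So we may assume $s\le\frac12$. Choose $p$ with $\Phi_p(s)\ge\frac12$. If all maximum points exceed $p+1$, then $\Phi_{p+1}(s)\ge s_p+2s_{p+1}\ge\Phi_p(s)$, and symmetrically on the left. After moving $p$, we may therefore assume that $\{p-1,p,p+1\}$ contains a maximum point. Let $k$ be the element of this triple congruent to $i$.

Raising an entry within distance one of a maximum point preserves unimodality. If $k$ is such a position, add $\eta$ to $s_k$, which increases $\Phi_p$ by at least $\eta/2$. Otherwise we may assume by symmetry that $k=p-1$ and that $p+1$ is a maximum point. Put $\mu=s_{p+1}-s_p$.

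- If $\mu\ge\eta/4$, add $\eta$ to $s_{p+2}$. This gains $\mu\eta/2\ge\eta^2/8$.
- If $\mu<\eta/4$, replace $s$ by $\min\{s,s_p\}$, which loses at most $3\eta/8$. Then add $\eta$ to $s_{p-1}$, which gains at least $\eta/2$.

In every case we obtain a unimodal $s'$ with $\Phi_p(s')\ge\frac12+\eta^2/8$, and the only entry raised has index congruent to $i$. Passing to $\tilde s=(1-\theta)s'$ loses at most $5\theta=\eta^2/8$. This proves the Claim.

Extend each $s$ to $[-\infty,\infty]$ by linear interpolation, with value $0$ at $\pm\infty$. Let $X$ be the disjoint union of the three compact sets

$$C_i=\{\pm\infty\}\cup\bigcup_{k\equiv i\ (\mathrm{mod}\ 3)}[k+1,k+2],\qquad i=0,1,2.$$

Let $Y$ consist of all $y=(s,m,\tau,i)$, where $s\in\mathcal S$, $m$ is a maximum point of $s$, $0<\tau\le1$ and $i\in\{0,1,2\}$. For $x\in X$ lying over $\xi\in[-\infty,\infty]$ put

$$f(x,y)=s(\xi)+\frac{\tau}{1+(\xi-m)^2}.$$

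Let $g(\cdot,y)$ equal $f(\cdot,y)$ on the summand $C_i$, and $2$ on the other two. As a function of $\xi$, each $f(\cdot,y)$ strictly increases and then strictly decreases. Since the $C_i$ cover $[-\infty,\infty]$, these functions form a downward family. We have $\inf\sup f\ge\frac16$. The indicator sequence of $\{i\}$ lies in $\mathcal S$ and its extension vanishes on $C_i$, so $\sup\inf g=0$.

To check (ii′), let $z$ have last coordinate $i$, and put $\eta=\frac12\min\{\epsilon,1\}$ and $\delta=\theta\eta/2$. If $y_1$ has first coordinate $s$, take $y_0=(\tilde s,\tilde m,\delta,i)$, where $\tilde m$ is a maximum point of $\tilde s$. Then $f(\cdot,y_0)\le f(\cdot,y_1)+\epsilon$. If $f(x,y_0)\ge r+\epsilon$ and $g(x,z)<r$, then $0<r<2$. Hence $x$ lies in the summand $C_i$, and $s(\xi)\ge\tilde s(\xi)\ge\eta$. It follows that

$$f(x,y_0)\le(1-\theta)s(\xi)+\delta\le f(x,y_1)-\delta.$$

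4) In case (c) the assumptions in the variable $x$ are those of Fan's two-function theorem [5]. That theorem also requires $Y$ to be convex, $f(x,\cdot)$ lower semicontinuous and $g(x,\cdot)$ quasiconvex, whereas here $Y$ carries no structure. We do not claim that Theorem 1 contains Fan's theorem or all the variants in [1, 3, 7, 15, 16]. To our knowledge, the localized condition (ii), cases (b) and (c) under that condition, and Theorem 2 are new.
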